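# The Depth of Uncommon Belief in Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under common belief in rationality, a game with $n$ agents and at most $m$ strategies each is solved within $n(m-1)$ orders of belief. This paper asks how many orders can matter in a fixed game when the belief is uncommon, in the sense of Shi and Naumov. Either arbitrarily high orders matter, or at most $n(2^{m-1}-1)$ do. For $n\ge4$, some games of the second kind need at least $(n-2)(2^{m-1}-1)$ orders, and exponentially many can be needed already for $n=3$. For $n\ge 3$ and $m\ge5$, the smallest belief graph that explains a given set of rationalisable strategies has $\Theta(n2^m)$ nodes in the worst case. For three-agent games given by payoff tables, it is EXPTIME-complete to decide whether boundedly many orders suffice, and also whether a given set has an explanation. For two agents, both questions take polynomial time.

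## 1 Introduction

***Rationality and common belief in rationality (RCBR)*** is an infinite list of assumptions: $a$ is rational, $a$ believes that $b$ is rational, $a$ believes that $b$ believes that $c$ is rational, and so on. A finite game uses only a short part of this list. Each order of belief licenses one more round of elimination (Bernheim 1984; Pearce 1984), and $n$ agents with $m$ strategies each have only $n(m-1)$ strategies to lose. Higher orders change nothing.

Shi and Naumov (2025) allow an agent to hold only some of these beliefs. They describe ***rationality and beliefs in rationality (RBR)*** by labelled graphs, and they define *doxastic rationalisability* by running the elimination on such a graph. They prove that any two different belief hierarchies lead to different behaviour in some game. That game is built for the purpose, and it grows with the depth at which the hierarchies differ.

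An analyst is usually in the opposite position, knowing the game but not the beliefs. We therefore fix the game and ask **how deep into an uncommon belief hierarchy it can see**. The question runs in two directions. To *predict* behaviour, how many orders of belief must one know? To *explain* behaviour, how large a belief graph must one postulate? With two agents, the classical linear bound answers both. With three or more, it fails for both, and we determine what replaces it.

Sensitivity to high orders of belief is familiar when payoffs are uncertain (Rubinstein 1989; Weinstein and Yildiz 2007; Germano, Weinstein, and Zuazo-Garin 2020). In that setting, Gossner and Veiel (2026) also fix a game. They generate its possible elimination sequences by a finite automaton, and use it to decide which sets of actions can arise. Under complete information, their construction reduces to the single classical elimination sequence. In this paper the payoffs are commonly known, and only the beliefs about rationality vary.

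Several of our tools come from automata theory. Whether boundedly many orders suffice is a boundedness problem for a monadic fixed point, and general decidability results for such problems are known (Otto 1999; Blumensath, Otto, and Weyer 2014). Our upper bound adapts the argument of Perles, Rabin, and Shamir (1963) for definite automata; see Heuter (1988) for trees. The upward counters below are analogues of slowly primitive sets of matrices (Cohen and Sellers 1982; Wu and Zhu 2015), and the downward counter is a variant of Ryzhikov's (2024). These results do not by themselves give lower bounds for games. An automaton is handed an input alphabet. A game has to manufacture one from its own strategies, and that machinery must not itself be sensitive to arbitrarily deep beliefs. We know of no earlier bounds or complexity results for either of our questions.

**Contribution and Outline** Section 2 shows that Shi and Naumov's running example already sees arbitrarily deep. Section 3 describes all predictions that a game admits. Section 4 proves the dichotomy on depth and shows that its bound is asymptotically exact as the number of agents grows. Section 5 bounds the size of explanations, and Section 6 settles the complexity of both questions. The main text gives statements and ideas, and the appendix contains the complete proofs.

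## 2 Deep Beliefs in a Guessing Game

Agents $a,b,c$ each choose an integer from $1$ to $10$. Each wants to be as close as possible to $2/3$ of the average of the other two choices. Suppose that an agent believes those choices to range over $[1,x]$ and $[1,y]$. Then her undominated choices run from $1$ to the integer nearest to $(x+y)/3$. Under RCBR, the upper end moves through $7,5,3,2,1$, so the game is solved in five rounds.

Now consider a chain $v_L,\dots,v_1,v_0$ of alternating versions of $a$ and $b$, in which $v_{i-1}$ is the opponent as imagined by $v_i$. For $i\ge1$, let $v_i$ believe that $c$ is rational but regards nobody else as rational, so that $c$ chooses from $[1,7]$. Table 1 compares two ways of ending the chain.

| Belief of $v_0$ | $v_0$ | $v_1$ | $v_2$ | $v_3$ | $\cdots$ | $v_L$ |
|---|---|---|---|---|---|---|
| nobody else is rational | 7 | 5 | 4 | 4 | $\cdots$ | 4 |
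| RCBR | 1 | 3 | 3 | 3 | $\cdots$ | 3 |

*Table 1: The largest rationalisable guess along the chain.*

The two hierarchies of $v_L$ agree on their first $L+1$ orders. Yet guessing $4$ is rationalisable under only one of them, however large $L$ is. The reason is that, when $c$ chooses from $[1,7]$, both $[1,3]$ and $[1,4]$ reproduce themselves between $a$ and $b$. Theorem 2 shows that multiplicity of this kind is the only source of unbounded depth.

## 3 Terminologies and Predictions

Definitions 1 to 3 recall the model of Shi and Naumov (2025). Throughout, there are $n\ge2$ agents, and $[k]=\{1,\dots,k\}$.

**Definition 1.** A ***game*** $G$ gives each agent $a$ a nonempty set $\Delta_a$ of at most $m$ strategies and a reflexive, transitive preference on outcomes. Given nonempty sets $X_b\subseteq\Delta_b$ for $b\ne a$, the ***rational response*** $\Re_a((X_b)_{b\neq a})$ is the set of those $s\in\Delta_a$ for which no $s'\in\Delta_a$ is strictly better against every profile in $\prod_{b\ne a}X_b$.

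The rational response is nonempty, and it is monotone in each $X_b$.

**Definition 2.** An ***RBR graph*** is a finite directed graph whose nodes $v$ are labelled by agents $\ell(v)$. A node has no successor with its own label and at most one with each other label. The successor of $v$ labelled $b$, if there is one, is written $v.b$.

An edge from $v$ to $v.b$ says that $v$ believes $b$ to be rational and to hold the beliefs of $v.b$. The label sequences of the paths from $v$ are its *belief sequences*, and the length of a sequence is its *order*.

The original definition also designates some nodes as real and requires every node to be reachable from a real one. We suppress this. Any node can be declared real, and the nodes unreachable from it deleted, without changing the sets defined below.

**Definition 3.** A ***solution*** $T$ assigns a nonempty set $T(v)\subseteq\Delta_{\ell(v)}$ to each node. By convention, $T(v.b)=\Delta_b$ when $v.b$ does not exist. The ***rationalisation*** of $T$ is given by
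$$\mathbb R(T)(v)=\Re_{\ell(v)}\big((T(v.b))_{b\ne\ell(v)}\big),$$
and $T$ is ***stable*** if $\mathbb R(T)=T$. Put $R^0(v)=\Delta_{\ell(v)}$ and $R^{i+1}=\mathbb R(R^i)$. The ***rational solution*** is $S(v)=\bigcap_iR^i(v)$.

By monotonicity, the sets $R^i(v)$ shrink as $i$ grows. On a graph with $N$ nodes, they reach the stable solution $S$ within $N(m-1)$ rounds. RCBR is the complete graph with one node per agent, and we write $Z_a$ for its rational solution at the node of $a$.

**Definition 4.** An RBR graph ***explains*** $X\subseteq\Delta_a$ if $S(v)=X$ at some node $v$ labelled $a$. A ***prediction*** for $a$ is either $\Delta_a$ or a set that some RBR graph explains. Let $\mathcal P_a$ be the set of predictions for $a$, and put $\kappa(G)=\sum_a(|\mathcal P_a|-1)$.

The set $\Delta_a$ accounts for an irrational agent. Since graphs can be placed side by side, the possible doxastic rationalisabilities of $G$ are exactly the members of $\prod_a\mathcal P_a$.

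**Theorem 1.** *The family $(\mathcal P_a)_a$ is the least one that contains every $\Delta_a$ and is closed under rational response. One acyclic graph with $\kappa(G)$ nodes explains all predictions other than the sets $\Delta_a$. Moreover, $\kappa(G)\le n(2^{m-1}-1)$.*

The graph has one node for each of these predictions, pointing to the predictions from which it was first derived (Appendix A).

## 4 Horizon of a Game

**Definition 5.** The ***horizon*** $h(G)$ is the least $i$ such that $R^i=S$ on every RBR graph. It is $\infty$ if there is no such $i$.

The horizon is defined by counting rounds, but it also measures how many orders of belief matter.

**Proposition 1.** *For $i\ge1$, we have $h(G)\le i$ if and only if any two nodes with the same belief sequences of order at most $i$ have the same rational solution.*

In particular, the guessing game has infinite horizon. The next theorem shows that a finite horizon cannot be arbitrarily large, and it identifies the games that have one.

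**Theorem 2.** *For every game $G$, the following are equivalent:*

1. *$h(G)$ is finite;*
2. *$h(G)\le\kappa(G)$, and hence $h(G)\le n(2^{m-1}-1)$;*
3. *on every RBR graph, $S$ is the only stable solution $T$ such that $T(v)\supseteq Z_{\ell(v)}$ for all nodes $v$.*

*If these conditions fail, then for each $N\ge\kappa(G)$ some acyclic graph with at most $N$ nodes needs more than $N-\kappa(G)$ rounds.*

Thus, in a fixed game, the worst-case number of rounds is either bounded or linear in the size of the graph. The proof (Appendix B) treats two predictions as equivalent at depth $i$ if exchanging them at that depth never affects behaviour. These equivalences grow coarser with $i$, and they can do so only $\kappa(G)$ times.

With two agents, uncommon belief adds no depth.

**Proposition 2.** *If $n=2$, then the predictions are exactly the sets $R^i(v)$ on the RCBR graph. The horizon equals the number of rounds needed on that graph, which is at most $2(m-1)$.*

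With more agents, the exponential bound of Theorem 2 is nearly attained.

**Theorem 3.** *There is a game with $n$ agents, at most $m$ strategies each, and payoffs in $\{-1,0,1\}$ such that*

1. *$(n-2)(2^{m-1}-1)\le h(G)<\infty$, whenever $n\ge4$ and $m\ge2$;*
2. *$2^{m-2}\le h(G)<\infty$, whenever $n=3$ and $m\ge4$.*

For $n\ge4$, the largest finite horizon therefore lies between
$$(n-2)(2^{m-1}-1)\qquad\text{and}\qquad n(2^{m-1}-1).$$

In these games (Appendix D), the set of surviving strategies is read as a binary number and passed around a ring of agents. A difference between two deep beliefs survives a lap of the ring only if the number increases. This keeps the horizon finite. Suitable beliefs about the remaining agents make the number increase by exactly one per lap, which makes the horizon exponential.

## 5 Size of Explanations

By Theorem 1, every prediction other than $\Delta_a$ has an explanation with at most $n(2^{m-1}-1)$ nodes, even if the horizon is infinite. One might hope that cycles allow much smaller explanations, since $n$ nodes are enough to express RCBR. In the worst case, they save at most a constant factor.

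**Theorem 4.** *For all $n\ge3$ and $m\ge4$, there is a game with $n$ agents, at most $m$ strategies each, and payoffs in $\{-1,0,1\}$ in which some set of strategies is explained by an RBR graph, but only by graphs with more than $(n-1)(2^{m-4}-1)$ nodes.*

Here the binary number counts down (Appendix E). A guard strategy survives only as long as the number drops by at most one per lap. To explain why the guard survives while all the digits are eliminated, a graph must spell out a constant fraction of the countdown.

## 6 Complexity of Prediction and Explanation

Under RCBR, the rational solution is computed from the payoff table in polynomial time. The same is true on any given RBR graph. Questions about all RBR graphs are much harder.

**Theorem 5.** *For games given by explicit payoff tables, the following problems are EXPTIME-complete:*

1. *given $G$, decide whether $h(G)$ is finite;*
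2. *given $G$, an agent $a$, and $X\subseteq\Delta_a$, decide whether $X$ is a prediction for $a$.*

*Both remain EXPTIME-hard for three agents and payoffs in $\{-1,0,1\}$. For two agents, both are decidable in polynomial time.*

By the time hierarchy theorem, neither three-agent problem has a polynomial-time algorithm. The reduction (Appendix F) lets the belief hierarchy serve as the input of a tree automaton. A counter keeps the simulation itself within a finite horizon. One further pair of strategies then becomes sensitive to unbounded depth exactly when the automaton rejects some tree.

## 7 Concluding Discussion

Under RCBR, the sets met during elimination form a chain, so depth is limited by the number of strategies. Once an agent can hold unrelated beliefs about two opponents, her possible behaviours need not be nested. A finite depth is then limited only by the number of *sets* of strategies, and Theorem 3 shows that almost all of this room can be used.

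The phenomenon does not depend on pure-strategy dominance. For games with numerical payoffs, Theorems 1 to 4 and the hardness in Theorem 5 also hold for best responses to point, independent, or correlated conjectures. Nor does it depend on ties: for pure-strategy dominance, one extra strategy per agent makes the lower bounds hold on an open set of payoffs. Both observations are proved in Appendix C. The exact largest finite horizon and the best constant in Theorem 4 remain open.

# Technical Appendix

## A Predictions and Theorem 1

*Proof of Theorem 1.* Let $(\mathcal C_a)_a$ be the least family that contains every $\Delta_a$ and is closed under rational response. Induction on $i$ gives $R^i(v)\in\mathcal C_{\ell(v)}$ for every node of every graph. Hence $\mathcal P_a\subseteq\mathcal C_a$.

For the converse, list the pairs $(a,X)$ with $X\in\mathcal C_a\setminus\{\Delta_a\}$ in an order in which they are generated. For each pair, fix a representation $X=\Re_a((X_b)_{b\ne a})$ in which, for each $b$, either $X_b=\Delta_b$ or $(b,X_b)$ is listed earlier.

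Let $U$ be the graph on these pairs in which $(a,X)$ has label $a$ and points to each $(b,X_b)$ with $X_b\ne\Delta_b$. This graph is acyclic. Since $S$ is stable, induction along the list gives $S(a,X)=X$. Thus $\mathcal C_a=\mathcal P_a$, and $U$ has $\kappa(G)$ nodes.

Finally, $Z_a=\Re_a((Z_b)_{b\ne a})$. By monotonicity, the supersets of the sets $Z_a$ form a closed family. Hence every prediction for $a$ includes the nonempty set $Z_a$, and so $|\mathcal P_a|\le2^{m-1}$. ∎

Below we use the graph $U$ and two facts from this proof: every $R^i(v)$ is a prediction, and every prediction for $a$ includes $Z_a$.

## B Horizon and Theorem 2

*Proof of Proposition 1.* Arrange the belief sequences of $v$ of order at most $i$ into a tree, labelling each by its last agent. Let $v|i$ be the root. Induction on $i\ge1$ gives $S(v|i)=R^i(v)$.

If $h(G)\le i$, then $S(v)=S(v|i)$, which depends only on those sequences. Conversely, $v$ and $v|i$ have the same sequences of order at most $i$, so the stated condition gives $S(v)=S(v|i)=R^i(v)$. ∎

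**Definition 6.** For $a\neq b$, a ***step*** from $b$ to $a$ is a function $\mathcal P_b\to\mathcal P_a$ obtained from $\Re_a$ by fixing a prediction for each agent other than $a$ and $b$. The fixed predictions are its *parameters*. A composition of zero steps is the identity on some $\mathcal P_a$.

Let $f$ be a step from $b$ to $a$, and let $w'$ be a node labelled $b$ in a graph that contains $U$. A node $w$ *realises $f$ over $w'$* if it is labelled $a$ and its successors are $w'$ and the nodes $(c,Y_c)$ of $U$ for the parameters $Y_c\ne\Delta_c$ of $f$. In this case $S(w)=f(S(w'))$.

**Lemma 1.** *Let $i\ge0$.*

1. *If every composition of $i$ steps is constant, then $\mathbb R^i(T)=R^i$ for every solution $T$ that consists of predictions. In particular, $h(G)\le i$.*
2. *Otherwise, $R^i\ne S$ on some acyclic graph with $i+\kappa(G)$ nodes. In particular, $h(G)>i$.*

*Proof.* For item 1, expand $\mathbb R^i(T)(v)$ into a nested expression in the functions $\Re_a$. Each occurrence of a set $T(w)$ lies beneath exactly $i$ applications, and the other arguments at the leaves are full strategy sets. By Theorem 1, all subexpressions evaluate to predictions. So, as a function of any one occurrence, the expression is a composition of $i$ steps and is constant. Replacing the occurrences one at a time by full strategy sets gives $\mathbb R^i(T)(v)=R^i(v)$. Taking $T=S$ gives $S=R^i$.

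For item 2, let $\Phi=f_i\circ\dots\circ f_1$ be nonconstant on $\mathcal P_b$. By monotonicity, $\Phi(X)\subsetneq\Phi(\Delta_b)$ for some $X\in\mathcal P_b$. Let $w_0$ be the node $(b,X)$ of $U$, and add nodes $w_1,\dots,w_i$ such that $w_t$ realises $f_t$ over $w_{t-1}$. Then $S(w_i)=\Phi(X)$. Since $R^{t}\supseteq S$ on $U$, induction on $t$ gives $R^t(w_t)\supseteq f_t\circ\dots\circ f_1(\Delta_b)$. Hence $R^i(w_i)\supseteq\Phi(\Delta_b)\supsetneq S(w_i)$. ∎

*Proof of Theorem 2.* Clearly 2 implies 1. The last sentence of the theorem follows from Lemma 1 with $i=N-\kappa(G)$.

(1 ⇒ 2). Regard the sets $\mathcal P_a$ as disjoint. Write $X\sim_iX'$ if $X$ and $X'$ are predictions for the same agent and every composition of $i$ steps from that agent sends them to the same set. Then ${\sim_i}\subseteq{\sim_{i+1}}$. Moreover, two predictions for the same agent satisfy $X\sim_{i+1}X'$ if and only if $f(X)\sim_if(X')$ for every step $f$ from that agent. So once two consecutive relations coincide, all later ones do.

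The relation $\sim_0$ has $\kappa(G)+n$ classes, and every $\sim_i$ has at least $n$. Hence the sequence is constant from $i=\kappa(G)$ onwards. By Lemma 1, $h(G)\le i$ if and only if $\sim_i$ has exactly $n$ classes. If this holds for some $i$, it therefore holds for $i=\kappa(G)$.

(1 ⇒ 3). Let $h=h(G)$ and $T^Z(v)=Z_{\ell(v)}$. The solution $T^Z$ consists of predictions, and $S\supseteq T^Z$ at every node. For any stable $T\supseteq T^Z$, Lemma 1 and monotonicity give
$$S=\mathbb R^h(T^Z)\subseteq\mathbb R^h(T)\subseteq R^h=S.$$
As $\mathbb R^h(T)=T$, we get $T=S$.

(3 ⇒ 1). Suppose $h(G)=\infty$. By Lemma 1, there are arbitrarily long nonconstant compositions. Follow two arguments with different images through such a composition. There are finitely many ordered pairs of predictions, so in a long enough composition some pair repeats. Hence some composition $f_L\circ\dots\circ f_1$ from an agent to itself, with $L\ge2$, fixes two distinct predictions.

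Add to $U$ a cycle $w_1,\dots,w_L=w_0$ in which $w_t$ realises $f_t$ over $w_{t-1}$. For either fixed point $X$, put $T=S$ on $U$ and $T(w_t)=f_t\circ\dots\circ f_1(X)$. This gives two different stable solutions. Both consist of predictions, so both include $T^Z$, and condition 3 fails. ∎

*Proof of Proposition 2.* Let $v_a,v_b$ be the nodes of the RCBR graph. The sets $R^i(v_a)$ and $R^i(v_b)$ are predictions, include the full strategy sets, and are closed under rational response. By Theorem 1, there are no other predictions.

There is just one composition of $i$ steps ending at $a$. It sends the largest prediction to $R^i(v_a)$ and the smallest to $Z_a$. By monotonicity, it is constant exactly when $R^i(v_a)=Z_a$. The same holds for $b$, and Lemma 1 completes the proof. ∎

## C Rule Games

All our lower bounds use one kind of game. It extends the distinguishing games of Shi and Naumov by letting a payoff depend on several opponents at once.

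**Definition 7.** In a ***rule game***, each agent has a safe strategy $\bot$ and some risky strategies. We write $x^b$ for the risky strategy $x$ of agent $b$. A ***rule*** has the form
$$s^a\leftarrow x_1^{b_1}\wedge\dots\wedge x_l^{b_l},$$
where $l\ge1$ and the agents $a,b_1,\dots,b_l$ are distinct. Its *head* is on the left and its *premises* are on the right. The safe strategy pays $0$. A risky strategy pays $1$ if all premises of some rule with that head are played, and it pays $-1$ otherwise.

**Lemma 2.** *If $\bot\in X_b$ for all $b\ne a$, then $\Re_a((X_b)_{b\neq a})$ consists of $\bot$ and the heads $s^a$ of the rules whose premises all lie in the corresponding sets $X_b$.*

*Proof.* The safe strategy is the best reply when all opponents play safe. The head of such a rule earns the maximal payoff against some available profile. Every other risky strategy earns $-1$ against all available profiles, so $\bot$ dominates it. ∎

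Thus every prediction contains $\bot$. From now on we omit $\bot$ when listing a set, so $\varnothing$ stands for $\{\bot\}$.

*Remark 1.* In Lemma 2, each retained strategy is a best reply to a pure profile, and each discarded one is strictly dominated by a pure strategy. So the lemma also holds for best responses to point, independent, or correlated conjectures. Appendices A and B use only that $\Re_a$ is nonempty and monotone, which is true of these notions too.

*Remark 2.* Give every agent a second safe strategy $\bot'$, and perturb all payoffs by less than $1/2$ so that no ties remain. Arrange that each agent ranks her risky strategies in opposite orders against the all-$\bot$ and the all-$\bot'$ profile, and likewise her two safe strategies. These are open conditions on the payoffs. While both profiles are available, no safe strategy is dominated, and a risky strategy can be dominated only by a safe one. So Lemma 2 holds with $\{\bot,\bot'\}$ in place of $\bot$.

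A strategy ***falls*** at $v$ in round $r$ if it lies in $R^{r-1}(v)\setminus R^r(v)$. It is ***bounded*** if the rounds in which it falls, over all nodes of all graphs, are bounded. The horizon is finite exactly when every strategy is bounded.

**Lemma 3.** *Suppose that $s$ falls at $v$ in round $r\ge2$. Then there is a rule with head $s$ such that each premise $x^b$ either lies in $R^{r-1}(v.b)$ or falls at $v.b$ in round $r-1$, and at least one premise falls. In particular, $s$ is bounded if all premises of all its rules are bounded.*

*Proof.* Since $s\in R^{r-1}(v)$, Lemma 2 gives a rule for $s$ with each premise $x^b$ in $R^{r-2}(v.b)$. Since $s\notin R^r(v)$, one of these premises is missing from $R^{r-1}(v.b)$. ∎

**Lemma 4.** *Let $M\subseteq\Delta_a$, and let $\varphi$ assign an integer to each subset of $\Delta_a$. Suppose there are constants $p$ and $r_0$ with the following property. Whenever a member of $M$ falls at a node $v$ in a round $r>r_0$, a member of $M$ falls at some node $v'$ in a round $r'\ge r-p$, and $\varphi(R^{r'}(v'))<\varphi(R^r(v))$. Then all members of $M$ are bounded.*

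*Proof.* If $r>r_0+p2^m$, then the hypothesis can be applied $2^m$ times in succession. This yields more distinct values of $\varphi$ than there are subsets of $\Delta_a$. ∎

Strategies named by positive integers are called *bits*. For a set $X$ of bits, put $\operatorname{val}(X)=\sum_{i\in X}2^{i-1}$ and $X_{>j}=\{i\in X\mid i>j\}$. Then
$$j\notin X\ \Longrightarrow\ \operatorname{val}(X_{>j}\cup\{j\})\ge\operatorname{val}(X)+1,\tag{1}$$
with equality if $j$ is the least positive integer missing from $X$.

Borrowing the layout of Kneeland's (2015) ring games, a ***ring*** of length $p\ge2$ consists of distinct agents $a_0=a,\ a_1=b,\ \dots,\ a_{p-1}$ who own the same bits. With $a_p=a$, it has the copying rules
$$i^{a_t}\leftarrow i^{a_{t+1}}\qquad(1\le t<p).$$
No other rules have heads belonging to $a_1,\dots,a_{p-1}$. So $p-1$ copying steps carry the bits of a prediction for $a$ unchanged to $b$. Together with one step from $b$ to $a$, they form a *lap*.

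For a node $v$ labelled $a$, write $v^+=v.a_1.\,\cdots.a_p$ if this node exists. By Lemmas 2 and 3, for $r>p$:

$(*)$ *If a bit falls at $v.b$ in round $r-1$, then it falls at $v^+$ in round $r-p$, and $R^{r-1}(v.b)$ and $R^{r-p}(v^+)$ contain the same bits.*

## D Long Finite Horizons and Theorem 3

### D.1 Four or More Agents

Let $k=m-1$ and $p=n-2$. Take a ring of length $p$ and two further agents $c,d$. The risky strategies of every agent are the bits in $[k]$. For $j\in[k]$, let $\lambda_j$ abbreviate $j^c\wedge(k+1-j)^d$. Besides the copying rules, there are the rules
$$(i+1)^c\leftarrow i^d,\qquad(i+1)^d\leftarrow i^c\qquad(i<k),$$
$$j^a\leftarrow\lambda_j,\qquad i^a\leftarrow i^b\wedge\lambda_j\quad(i>j),\qquad i^a\leftarrow j^b\wedge\lambda_j\quad(i\in[k]).$$

**Claim 1.** $h(G)\ge p(2^k-1)$.

*Proof of Claim.* By induction on $j\le k+1$, the set $\{j,\dots,k\}$ is a prediction for both $c$ and $d$. In particular, $\varnothing$ is a prediction for $c$, and hence for $a$.

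Take the parameters $\{j,\dots,k\}$ for $c$ and $\{k+1-j,\dots,k\}$ for $d$. They make $\lambda_j$ available, and no other $\lambda_i$. The resulting step from $b$ to $a$ sends $X$ to $X_{>j}\cup\{j\}$ if $j\notin X$, and to $[k]$ otherwise.

Start from the predictions $\varnothing$ and $[k]$ for $a$. Perform $2^k-2$ laps, each time taking $j$ to be the least bit missing from the first set. By (1), the first set ends with value $2^k-2$, while the second remains $[k]$. A further $p-1$ copying steps keep them apart. This is a nonconstant composition of $p(2^k-1)-1$ steps, so Lemma 1 applies. ⊠

**Claim 2.** $h(G)<\infty$.

*Proof of Claim.* The bits of $c$ and $d$ are bounded, by Lemma 3 and induction on the bit.

Suppose that a bit of $a$ falls at $v$ in a sufficiently late round $r$. In the rule given by Lemma 3, only a premise belonging to $b$ can fall. So a bit falls at $v.b$ in round $r-1$, and both parts of some $\lambda_j$ are still available to $v$ after round $r-1$. By $(*)$, a bit falls at $v^+$ in round $r-p$, and $X:=R^{r-p}(v^+)$ equals $R^{r-1}(v.b)$.

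Since $R^r(v)\ne[k]$, the last rule for $a$ forces $j\notin X$. The other two rules give $R^r(v)\supseteq X_{>j}\cup\{j\}$. Hence $\operatorname{val}(R^r(v))>\operatorname{val}(X)$ by (1). By Lemma 4, the bits of $a$ are bounded. By Lemma 3, so are those of the other ring agents. ⊠

Claims 1 and 2 prove item 1 of Theorem 3.

### D.2 Three Agents

With three agents, the signals $\lambda_j$ have to be produced from the counter itself. We describe the mechanism for all $n\ge3$, because Appendix E uses it too.

Let $k=m-3$ and $p=n-1$. Take a ring of length $p$ with bits $[k+1]$. Agents $a$ and $b$ each have one more risky strategy $z$, which is the head of no rule. The remaining agent $c$ has risky strategies $\lambda_1,\dots,\lambda_k$. The *frame* consists of the copying rules and
$$\lambda_1\leftarrow z^a,\qquad\lambda_{j+1}\leftarrow j^a\wedge z^b\quad(j<k),\qquad i^a\leftarrow i^b\wedge\lambda_j\quad(i>j).$$

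**Lemma 5.** *Consider any game obtained from the frame by adding rules whose heads are bits of $a$. Then $\varnothing$ and $\{\lambda_1\}$ are predictions for $c$. If $j<k$ and $\{j\}$ is a prediction for $a$, then $\{\lambda_{j+1}\}$ is a prediction for $c$.*

*Proof.* No rational response to predictions contains $z$, so $a$ and $b$ have predictions $X_a$ and $X_b$ without $z$. The responses of $c$ to $(X_a,X_b)$, $(\Delta_a,X_b)$, and $(\{j\},\Delta_b)$ are the three required sets. ∎

Now let $n=3$, so that $p=2$. Add to the frame the rules
$$j^a\leftarrow\lambda_j,\qquad i^a\leftarrow j^b\wedge\lambda_j\quad(i>j).$$

**Claim 3.** $h(G)\ge2^{k+1}$.

*Proof of Claim.* The response of $a$ to a set $X$ for $b$ and $\{\lambda_j\}$ for $c$ is $X_{>j}\cup\{j\}$ if $j\notin X$, and $\{j,\dots,k+1\}$ otherwise.

Since $\varnothing$ is a prediction for $c$, it is one for $a$, and then for $b$. So whenever $\{\lambda_j\}$ is a prediction for $c$, the set $\{j\}$ is one for $a$. By Lemma 5 and induction, every $\{\lambda_j\}$ is a prediction for $c$.

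Start from $\varnothing$ and $\Delta_a$. Perform $2^k-1$ laps, each with parameter $\{\lambda_j\}$ for the least bit $j$ missing from the first set, and then one copying step. By (1), the first set ends as $[k]$. The second always contains $k+1$. This is a nonconstant composition of $2^{k+1}-1$ steps, so Lemma 1 applies. ⊠

**Claim 4.** $h(G)<\infty$.

*Proof of Claim.* The strategies $z$ are bounded. We show by induction on $i\in[k+1]$ that $i^a$, $i^b$, and (if $i\le k$) $\lambda_i$ are bounded. For $\lambda_i$, this follows from Lemma 3 and the induction hypothesis. Then every premise of a rule for $i^a$, except $i^b$, is known to be bounded.

Suppose that $i^a$ falls at $v$ in a sufficiently late round $r$. By Lemma 3, $i^b$ falls at $v.b$ in round $r-1$, and $\lambda_j\in R^{r-1}(v.c)$ for some $j<i$. By $(*)$, $i^a$ falls at $v^+$ in round $r-2$, and
$$X:=R^{r-2}(v^+)\cap[i-1]=R^{r-1}(v.b)\cap[i-1].$$

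Since $i\notin R^r(v)$, the rule $i^a\leftarrow j^b\wedge\lambda_j$ forces $j\notin X$. Also, $R^r(v)\cap[i-1]\supseteq X_{>j}\cup\{j\}$. By (1), Lemma 4 applies with $M=\{i\}$ and $\varphi(Y)=\operatorname{val}(Y\cap[i-1])$. So $i^a$ is bounded, and by Lemma 3 so is $i^b$. ⊠

Since $2^{k+1}=2^{m-2}$, this completes the proof of Theorem 3. ∎

## E Large Explanations and Theorem 4

Take the frame of Appendix D.2, with $k=m-3$ and $p=n-1$. This time add the rules
$$1^a\leftarrow z^b,\qquad i^a\leftarrow\lambda_j\quad(i<j),\qquad j^a\leftarrow i^b\wedge\lambda_j\quad(i<j).$$
The response of $a$ to a set $X\subseteq[k+1]$ for $b$ and $\{\lambda_j\}$ for $c$ is
$$D_j(X)=\begin{cases}X_{>j}\cup[j-1],&\text{if }X\cap[j-1]=\varnothing;\\X_{>j}\cup[j],&\text{otherwise.}\end{cases}$$
If $j$ is the least element of $X$, then $\operatorname{val}(D_j(X))=\operatorname{val}(X)-1$. In all other cases, $D_j(X)\supseteq X$. Hence, for all $j$ and $X$,
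$$\operatorname{val}(D_j(X))\ge\operatorname{val}(X)-1.\tag{2}$$

**Claim 5.** *The set $\{k+1\}$ is a prediction for $a$.*

*Proof of Claim.* We first show by induction on $j\le k$ that $\{\lambda_j\}$ is a prediction for $c$ and $\{j\}$ is one for $a$. For $j=1$, Lemma 5 gives $\{\lambda_1\}$, and $\{1\}$ is the response of $a$ to $\Delta_b$ and $\varnothing$.

For $j\ge2$, Lemma 5 and the induction hypothesis give $\{\lambda_j\}$. One lap turns $\{j-1\}$ into $D_j(\{j-1\})=[j]$. Further laps, each using the least bit of the current set, count down from $[j]$ to $\{j\}$. They use only $\lambda_1,\dots,\lambda_{j-1}$.

Finally, $[k+1]$ is a prediction for $b$, being her response to the full strategy sets. Counting down from it with $\lambda_1,\dots,\lambda_k$ reaches $\{k+1\}$. ⊠

**Claim 6.** *Every graph that explains $\{k+1\}$ for $a$ has more than $p(2^{k-1}-1)$ nodes.*

*Proof of Claim.* Let $v_0$ be labelled $a$, with $S(v_0)=\{k+1\}$. Follow the successors labelled $a_1,a_2,\dots$ around the ring for as long as they exist. This walk may be infinite. Let $v_0,v_1,\dots$ be its successive nodes labelled $a$, so that $v_{t+1}=v_t^+$.

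The only rules for bit $k+1$ of $a$ are $(k+1)^a\leftarrow(k+1)^b\wedge\lambda_j$. By stability of $S$ and induction on $t$, each $S(v_t)$ contains $k+1$, and each $S(v_t.c)$ contains some $\lambda_j$. If $v_{t+1}$ exists, then $S(v_t)\supseteq D_j(S(v_{t+1}))$ for this $j$. So, by (2),
$$\operatorname{val}(S(v_{t+1}))\le\operatorname{val}(S(v_t))+1.\tag{3}$$

Suppose that every $S(v_t.c)$ contained some $\lambda_j$ with $j<k$. Then the rules $k^a\leftarrow k^b\wedge\lambda_j$ and the copying rules would give $k\in R^r(w)$ for every node $w$ of the walk, by induction on $r$. This contradicts $k\notin S(v_0)$. Hence $\lambda_k\in S(v_L.c)$ for some $L$, and so $S(v_L)\supseteq[k-1]\cup\{k+1\}$.

Thus the value is $2^k$ at $v_0$ and at least $2^k+2^{k-1}-1$ at $v_L$. By (3), each of the $2^{k-1}-1$ values from $2^k+1$ to $2^k+2^{k-1}-1$ is taken at some $v_t$ with $t\ge1$. It is also taken at the $p-1$ copying nodes that precede $v_t$ on the walk. Any two of all these nodes differ in label or in value, and all of them differ from $v_0$. ⊠

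Claims 5 and 6 prove Theorem 4. ∎

## F Complexity and Theorem 5

### F.1 Upper Bounds

Let $D=\sum_a|\Delta_a|$. Each function $\Re_a$ has at most $2^D$ arguments. So the closure in Theorem 1, all steps, and the relations $\sim_i$ for $i\le\kappa(G)$ can be computed in time $2^{O(D)}$ times a polynomial in the size of the input. The horizon is finite exactly when $\sim_{\kappa(G)}$ has $n$ classes. Hence both problems are in EXPTIME.

For two agents, Proposition 2 shows that the horizon is always finite and that the predictions can be listed in polynomial time.

### F.2 Hardness

A *tree* is either a leaf or $f(t_1,t_2)$, where $f$ belongs to a finite alphabet $\Sigma$ and $t_1,t_2$ are trees. A *tree automaton* has a finite set $Q$ of states, subsets $I,F\subseteq Q$, and transitions $\delta\subseteq\Sigma\times Q^3$. Put $\operatorname{st}(\text{leaf})=I$ and
$$\operatorname{st}(f(t_1,t_2))=\{q\mid(f,q_1,q_2,q)\in\delta\text{ for some }q_1\in\operatorname{st}(t_1),\ q_2\in\operatorname{st}(t_2)\}.$$
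A tree $t$ is *accepted* if $\operatorname{st}(t)$ meets $F$.

Deciding whether a given automaton accepts every tree is EXPTIME-complete (Seidl 1990; Comon et al. 2008, Section 1.7). The usual statement allows any ranked alphabet. It reduces to the form above by the first-child/next-sibling encoding, with extra states that accept the trees encoding nothing.

Given an automaton, add a state $g\in I\setminus F$ whose only transitions are $(f,g,g,g)$ for $f\in\Sigma$. Acceptance is unchanged, and $g\in\operatorname{st}(t)$ for all $t$. Let $k=|Q|$, and let $M$ be the disjoint union of $Q$ and $[k]$.

The *signals* are $\iota$, the symbols $\tau_i$ for $i\in[k]$, and the symbols $\lambda_{f,j}$ for $f\in\Sigma$ and $j\in[k]$. Enumerate them as $\sigma_1,\dots,\sigma_J$. We build a rule game with the following risky strategies:

- agent $a$ has $M$, the signals, and $e$;
- agent $b$ has $Q\times Q$, $[k]$, $F\cup\{g\}$, $e$, and $z$;
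- agent $c$ has $M$ and the signals.

In the rules below, $i$ and $j$ range over $[k]$, and $x$ ranges over $M$.

- *Signal rules:* $\sigma_1^c\leftarrow z^b$; $\ \sigma_{l+1}^c\leftarrow\sigma_l^a$ for $l<J$; $\ \sigma_l^a\leftarrow\sigma_l^c$ for $l\le J$.
- *Transport rules:* $x^c\leftarrow x^a$; $\ (q_1,q_2)^b\leftarrow q_1^a\wedge q_2^c$; $\ i^b\leftarrow i^a$; $\ i^b\leftarrow i^c$.
- *Automaton rules:* $q^a\leftarrow\iota^c$ for $q\in I$; $\ q^a\leftarrow(q_1,q_2)^b\wedge\lambda_{f,j}^c$ for $(f,q_1,q_2,q)\in\delta$.
- *Counter rules:* $i^a\leftarrow\tau_i^c$; $\ j^a\leftarrow\lambda_{f,j}^c$; $\ i^a\leftarrow i^b\wedge\lambda_{f,j}^c$ for $i>j$.
- *Overflow rules:* $x^a\leftarrow j^b\wedge\lambda_{f,j}^c$.
- *Test rules:* $q^b\leftarrow q^c$ for $q\in F\cup\{g\}$; $\ e^b\leftarrow e^a$; $\ e^a\leftarrow e^b\wedge g^c$; $\ e^a\leftarrow q^c$ for $q\in F$.

The payoff table can be written down in polynomial time.

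**Claim 7.** *The set $\varnothing$ is a prediction for each agent. Every set of signals is the set of signals in some prediction for $c$.*

*Proof of Claim.* On the RCBR graph, $z$ falls, and then all signals fall in turn. Every rule for a strategy $x^a$ has a signal as a premise, so these strategies fall. Then the strategies $x^c$ fall, then $e^a$, and then all remaining risky strategies of $b$. This proves the first statement.

For the second, we show by induction on $l$ that membership of $\sigma_1,\dots,\sigma_l$ can be prescribed freely. The case $l=0$ is trivial. For $l\ge1$, take a prediction for $c$ whose first $l-1$ signals show the pattern wanted for $\sigma_2,\dots,\sigma_l$. A response $X$ of $a$ to it has the same signals. Now let $c$ respond to $(X,\Delta_b)$ if $\sigma_1$ is wanted, and to $(X,\varnothing)$ otherwise. ⊠

**Claim 8.** *Every prediction for $a$ or $c$ that contains $g$ includes $\operatorname{st}(t)$ for some tree $t$.*

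*Proof of Claim.* We add the statement that every prediction for $b$ containing $(g,g)$ includes some $\operatorname{st}(t_1)\times\operatorname{st}(t_2)$, and we use induction along the closure in Theorem 1. The full strategy sets satisfy both statements. For responses of $b$ and $c$, the induction step follows from the transport rules.

Suppose that a response of $a$ contains $g$. If $g$ is obtained from $\iota$ or from an overflow rule, then the response includes $I=\operatorname{st}(\text{leaf})$. Otherwise it is obtained from $(g,g)^b\wedge\lambda^c_{f,j}$. Then the prediction for $b$ includes some $\operatorname{st}(t_1)\times\operatorname{st}(t_2)$, so the response includes $\operatorname{st}(f(t_1,t_2))$. ⊠

**Claim 9.** *If some tree is rejected, then $c$ has a prediction $Y$ that includes $[k]\cup\{g\}$ and is disjoint from $F$.*

*Proof of Claim.* Take a rejected tree with the fewest nodes. No two subtrees along one branch have the same state set, since the larger could be replaced by the smaller. So every node is at distance at most $2^k-1$ from the root. For $0\le l<2^k$, let $B_l\subseteq[k]$ be the set with value $2^k-1-l$.

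We show, from the leaves upwards, that for each subtree $t$ at distance $l$ from the root, agent $a$ has a prediction $X$ with
$$X\cap M=\operatorname{st}(t)\cup B_l.$$

For a leaf, let $a$ respond to a prediction for $c$ whose signals are exactly $\iota$ and the $\tau_i$ with $i\in B_l$. Such a prediction exists by Claim 7.

For $t=f(t_1,t_2)$, take the predictions $X_1,X_2$ for the two subtrees. Let $c$ respond to $X_2$, and let $b$ respond to $X_1$ and to this response of $c$. In the resulting prediction for $b$, the pairs form $\operatorname{st}(t_1)\times\operatorname{st}(t_2)$ and the bits form $B_{l+1}$. Let $j\in[k]$ be the least bit missing from $B_{l+1}$. Let $a$ respond to this prediction for $b$ and to a prediction for $c$ whose only signal is $\lambda_{f,j}$. No overflow rule applies. By the equality case of (1), the response meets $M$ in $\operatorname{st}(t)\cup B_l$.

At the root, $B_0=[k]$. A response of $c$ to the prediction for the root is the required $Y$. ⊠

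**Claim 10.** *All strategies other than $e^a$ and $e^b$ are bounded.*

*Proof of Claim.* By Lemma 3, $z$ and the signals are bounded. Suppose that a strategy $x^a$ with $x\in M$ falls at $v$ in a sufficiently late round $r$. By Lemma 3, some $\lambda_{f,j}$ lies in $R^{r-1}(v.c)$, and a pair or a bit falls at $v.b$ in round $r-1$.

Apply Lemma 3 to the transport rules. It shows that a member of $M$ falls either at $v'=v.b.a$ in round $r'=r-2$, or at $v'=v.b.c.a$ in round $r'=r-3$. In both cases, the transport rules give
$$R^{r'}(v')\cap[k]\subseteq B,\qquad\text{where }B:=R^{r-1}(v.b)\cap[k].$$

Since $x\notin R^r(v)$, the overflow rules force $j\notin B$. The counter rules give $R^r(v)\supseteq B_{>j}\cup\{j\}$. By (1), Lemma 4 applies to $M$ with $\varphi(X)=\operatorname{val}(X\cap[k])$. So the strategies $x^a$ are bounded. By Lemma 3, so are the strategies $x^c$, and then all strategies of $b$ except possibly $e^b$. ⊠

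To finish the reduction, put $W=[k]\cup\{g\}\subsetneq\Delta_b$.

*Suppose that every tree is accepted.* By Claim 8, every prediction for $c$ that contains $g$ meets $F$. By the first test rule, the same is true of every response of $b$ to predictions. So $W$ is not a prediction for $b$.

Moreover, each $R^{r-1}(v.c)$ is a prediction. Hence, at a node $v$ labelled $a$ and for $r\ge1$, we have $e\in R^r(v)$ if and only if $R^{r-1}(v.c)$ meets $F$. By Claim 10, $e^a$ is therefore bounded, and by Lemma 3 so is $e^b$. Thus $h(G)<\infty$.

*Suppose that some tree is rejected.* Take $Y$ from Claim 9. The response of $b$ to $\varnothing$ and $Y$ is exactly $W$, so $W$ is a prediction for $b$.

The step from $b$ to $a$ with parameter $Y$ returns a set containing $e$ if and only if its argument contains $e$. The same is true of every step from $a$ to $b$. Alternating these steps gives compositions of every length that separate $\varnothing$ from $\Delta_a$. By Lemma 1, $h(G)=\infty$.

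Therefore the automaton accepts every tree if and only if $h(G)$ is finite, and if and only if $W$ is not a prediction for $b$. Since EXPTIME is closed under complement, both problems are EXPTIME-hard. This completes the proof of Theorem 5. ∎
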